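# The Price of Naming the Output in Decentralized Nonconvex Composite Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for decentralized nonconvex learning, including the one for DEPOSITUM, certify that one of many iterates is nearly stationary and nearly consensual. They do not say which one. We determine how short this list of candidates can be. Suppose that every client outputs $K$ candidates after $R$ communication rounds, and let $\kappa$ be the fraction of clients outside the largest ball of radius $R$. On every graph, with identically distributed data and no shared randomness, the minimax error of the best candidate lies between $0.56$ and $1.37$ times $\sqrt{\kappa}\,L\Delta/K$. Here $L$ is the smoothness constant and $\Delta$ is the initial objective gap. For smooth problems, the constant tends to $2/\pi$ as $\kappa\to0$ and to $4/(4+\pi)$ as $\kappa\to1$. The lower bound follows from Brouwer's fixed-point theorem. It holds in dimension one, with arbitrarily many samples, unlimited computation and unlimited message sizes. For heterogeneous data, DEPOSITUM can be thinned to $K$ candidates at an additive cost $\mathcal O(L\Delta/K)$. No algorithm whose number of rounds is independent of the network size can reduce the order of this cost.

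**Index Terms.** Decentralized federated learning, nonconvex composite optimization, lower bounds, last iterate, shared randomness.

## I. Introduction

In decentralized federated learning (DFL), $n$ clients fit one model by exchanging messages with their neighbors in a graph. No server holds the final model, so training succeeds only if the local models are both accurate and close to one another. With a regularizer, the task is
$$
\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}
$$
where the $f_i$ are smooth and possibly nonconvex, and $h$ is weakly convex. We absorb the regularization weight into $h$.

Zhou et al. [1] solve (1) with DEPOSITUM, which combines proximal steps, momentum, gradient tracking and local updates. Their Theorem 1 bounds a stationarity-and-consensus measure averaged over all $T+1$ iterates. For a fixed spectral gap, the bound can be made small with $T$ independent of $n$. Their Corollary 1 concludes that a good index exists.

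A client eventually has to deploy one model. The natural improvement would therefore be a guarantee for the last iterate, or at least for a few checkpoints. We show how far such an improvement can go, for DEPOSITUM and for every other algorithm.

**Related Work.** Other decentralized composite methods also give guarantees over the whole trajectory or at a common random index [2], [3]. The standard communication lower bounds [4]–[6] divide the chain function of [7] among distant clients. They restrict how oracle answers may be used, and their network terms require heterogeneous data and a dimension that grows with the accuracy. They do not separate the best iterate from a designated one.

The closest ideas come from work on agreement. Topological impossibility proofs are classical in fault-tolerant computing [8], and Attiya and Schiller [9] show that some nonconvex problems cannot be solved in asynchronous systems that may be partitioned. Ahn et al. [10] bound the distance between independent runs of convex optimization methods. Replicable learning [11] asks independent runs to return identical outputs. For that problem, Dixon et al. [12] and Chase et al. [13] derive list-size lower bounds from Sperner-type and Poincaré–Miranda theorems. We borrow their strategy of applying topology to output laws that vary continuously with the data distribution. Our clients need only agree approximately, however, and their runs are coupled through the network.

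Two further ingredients are known. Lemma 1 is a form of Hoeffding's variance-drop inequality, as generalized in [14]. Prescribing a slope at finitely many points is the resisting-oracle idea, used in one dimension in [15]. In our setting the points depend on the entire instance, which is why a fixed point is needed.

**Contributions.**

- We prove a lower bound of order $\sqrt\kappa\,L\Delta/K$ on every graph, without an oracle model and with identically distributed data. We know of no earlier communication lower bound for (1) in this setting.
- We match it within a factor of $2.5$, using the same number of rounds, in every dimension and for every weakly convex regularizer. We also find the sharp constant in two limits.
- We show that DEPOSITUM needs only $\mathcal O(L\Delta/\epsilon)$ candidates for accuracy $\epsilon$, rather than all $\mathcal O(1/\epsilon^2)$ iterates. This list size is optimal among guarantees whose round count is independent of $n$.

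The general obstruction ends once one client can reach all the others. For methods with continuous updates, such as DEPOSITUM, it persists for any number of rounds.

**Notation.** We write $\mathbf x=[x_1;\dots;x_n]$, $\bar x=\frac1n\sum_ix_i$ and $t_+=\max\{t,0\}$. Norms are Euclidean, and $\operatorname{prox}_{\alpha h}(x)=\arg\min_z\{h(z)+\|z-x\|^2/(2\alpha)\}$.

## II. Problem Formulation and Preliminaries

The clients form a connected undirected graph. Let $\mathcal N_R(i)$ be the set of clients within distance $R$ of client $i$, and define
$$
\kappa=1-\frac1n\max_v|\mathcal N_R(v)|. \tag{2}
$$
Thus $\kappa=0$ exactly when $R$ is at least the radius of the graph.

The local objectives are $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F(x,\xi)$. The loss $F$, the regularizer $h$, the initial point $x_0$, the graph and all problem constants are public. Only the distributions are unknown. An instance is *IID* if all $\mathcal D_i$ coincide.

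**Definition 1 ($(R,K)$-Algorithm).** Each client $i$ receives $N$ samples from $\mathcal D_i$ and a private random seed, all independent. It outputs $x_i^1,\dots,x_i^K$, which are measurable functions of the samples and seeds of the clients in $\mathcal N_R(i)$. The finite number $N$ may depend arbitrarily on the public data.

This covers every $R$-round protocol without shared randomness. Clients may use identifiers, forward raw data and solve nonconvex subproblems exactly. A last-iterate guarantee corresponds to $K=1$, and the guarantee of [1] corresponds to $K=T+1$.

**Stationarity Measure.** For a $\rho$-weakly convex $h$, fix $\alpha>0$ with $\alpha\rho\le1/48$, as in [1]. Let
$$
G^\alpha(x,y)=\frac{x-\operatorname{prox}_{\alpha h}(x-\alpha y)}{\alpha},\qquad G^\alpha(x)=G^\alpha(x,\nabla f(x)),
$$
$$
S(\mathbf x)=\frac1n\sum_{i=1}^n\Big(\|G^\alpha(x_i)\|^2+L^2\|x_i-\bar x\|^2\Big). \tag{3}
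$$
The normalized measure of [1] is $S$ plus a nonnegative gradient-estimation error. Our lower bounds therefore apply to it as well.

**DEPOSITUM.** The method of [1] uses the updates
$$
\mathbf x^{t+1}=\mathbf W^t\operatorname{prox}_{\alpha h}(\mathbf x^t-\alpha\mathbf y^t),\qquad
\mathbf y^{t+1}=\mathbf W^t(\mathbf y^t+\boldsymbol\nu^{t+1}-\boldsymbol\nu^t).
$$
Here $\boldsymbol\nu$ is a Polyak or Nesterov momentum estimate with parameter $\gamma$ and batch size $B$. Every $T_0$ iterations, $\mathbf W^t$ applies a symmetric doubly stochastic matrix with absolute spectral gap $1-\lambda$. Otherwise it is the identity. Each $y_i^0$ equals the network average $\bar g^0$ of the initial stochastic gradients.

## III. Algorithm Development

We use the problem class of [1].

**Assumption 1.** Each $f_i$ is $L$-smooth. The function $h$ is proper and closed, and $h+\frac\rho2\|\cdot\|^2$ is convex. Moreover, $\phi(x_0)-\inf\phi\le\Delta$.

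**Assumption 2.** For $\xi\sim\mathcal D_i$, the vector $\nabla F(x,\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

Our first algorithm is for IID data. Each client follows a proximal-gradient path at bounded speed and divides it into $K$ windows. With large batches, all clients follow almost the same path. They may nevertheless disagree about where its gradient is smallest, so each client penalizes distance from the middle of the window.

> **Algorithm 1: Window selection for client $i$**
>
> **Initialization:** $z_i^0=x_0$; a stepsize $\tau\le\alpha$; a clipping level $\theta>0$; $\ell=\tau\theta$; integers $M,B$; a weight $c_i>0$.
>
> 1. For $t=0,\dots,2KM-1$, let $y$ be the average of $B$ fresh stochastic gradients at $z_i^t$, and set
> $$g_i^t=\|G^\tau(z_i^t,y)\|,\qquad z_i^{t+1}=z_i^t-\tau\min\{1,\theta/g_i^t\}\,G^\tau(z_i^t,y).$$
> 2. For $k=1,\dots,K$, let $t_k=(2k-1)M$ and output $x_i^k=z_i^{t_k+j}$, where $j\in\{-M,\dots,M-1\}$ minimizes
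> $$(g_i^{t_k+j})^2+c_iL^2\ell^2j^2.$$

In the *silent* version, all weights equal $1$ and no messages are sent. In the *broadcast* version, a client $v$ attaining the maximum in (2) floods its list for $R$ rounds, and every recipient adopts it. The weights are then
$$
c_v=\kappa(1+\kappa^{1/3}),\qquad c_i=1+\kappa^{-1/3}\quad\text{for }i\notin\mathcal N_R(v). \tag{4}
$$
When $\kappa=0$, we take $c_v$ arbitrarily small.

Our second algorithm allows heterogeneous data. **Thinned DEPOSITUM** runs DEPOSITUM and divides $\{0,\dots,T\}$ into $K$ equal consecutive blocks. From each block, every client keeps one of its own iterates, chosen uniformly with its private seed.

**Remark 1.** In both algorithms, clients may keep iterates from different times. They need to agree only on the number of the window or block.

## IV. Theoretical Analysis

**Definition 2 (Minimax Error).** For a given graph and given problem constants, let
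$$
\mathcal E(R,K)=\inf_{(R,K)\text{-algorithms}}\ \sup_{\text{IID instances}}\ \min_{1\le k\le K}\mathbb E\,S(\mathbf x^k).
$$

The constants are expressed through
$$
A(c)=\sqrt c+\arctan(1/\sqrt c),\qquad c>0.
$$
This function is increasing, with $A(0^+)=\pi/2$ and $A(1)=1+\pi/4$.

The first lemma says that, when $\kappa>0$, clients can agree with one another only by staying near a deterministic point.

**Lemma 1.** Let $d=1$ and $\kappa>0$. Let $\mathbf x$ be a candidate of an $(R,K)$-algorithm with $\sum_i\mathbb E(x_i-\bar x)^2<\infty$. Then every $x_i$ is square integrable, and $m=\mathbb E\bar x$ satisfies
$$
\sum_{i=1}^n\mathbb E(x_i-\bar x)^2\ \ge\ \kappa\sum_{i=1}^n\mathbb E(x_i-m)^2. \tag{5}
$$

The second lemma constructs objectives with no approximate stationary point near any of $K$ prescribed locations.

**Lemma 2.** Let $c>0$ and $0<\epsilon<\sqrt c\,L\Delta/(A(c)K)$. There exist $P,\zeta>0$ and a loss $F(x,\xi)$, with $x\in\mathbb R$ and $\xi\in\mathbb T^K=(\mathbb R/P\mathbb Z)^K$, having the following properties. For $u\in\mathbb R^K$, let $Q_u$ be the image of $u+[-\zeta,\zeta]^K$ in $\mathbb T^K$.

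1. The derivative $F'$ in $x$ is jointly continuous and $L$-Lipschitz in $x$. Also, $F(0,\xi)=0$ and $F\ge-\Delta$.
2. For all $x$ and all $\xi,\xi'\in Q_u$, we have $|F'(x,\xi)-F'(x,\xi')|\le\sigma$.
3. Every mixture $f$ of the functions $F(\cdot,\xi)$, $\xi\in Q_u$, satisfies
$$
f'(x)^2+cL^2(x-u_k)^2>\epsilon\qquad\text{for all }x\text{ and }k. \tag{6}
$$

The algorithm maps an instance to the means of its $K$ candidates, and Lemma 2 maps $K$ locations to an instance. At a fixed point of the composition, all candidates fail together.

**Theorem 1.** Let $\kappa>0$ and
$$
0<\epsilon<\frac{\sqrt\kappa\,L\Delta}{A(\kappa)\,K}. \tag{7}
$$
For every $(R,K)$-algorithm, there is an IID instance with $d=1$ and $h=0$, satisfying Assumptions 1 and 2, on which $\mathbb E\,S(\mathbf x^k)>\epsilon$ for every $k$.

The bound depends on neither $N$ nor $\sigma$. Every sample function in the construction is $L$-smooth, so assuming mean-squared smoothness does not help. The result also survives the following changes of model.

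**Proposition 1.**

1. If every client is also given $\bar g^0$, Theorem 1 holds with $K+1$ in place of $K$ in (7).
2. Suppose instead that each client knows its own $f_i$ exactly. Under (7), some instance with arbitrarily small $\sup_{i,x}|f_i'(x)-f'(x)|$ has $\frac1K\sum_k\mathbb E\,S(\mathbf x^k)>\epsilon$.
3. Theorem 1 also holds with $h(x)=\beta|x|$, for any $\beta>0$.

We turn to upper bounds. Let $z^t$ and $g^t$ be the quantities in Algorithm 1 when exact gradients of $f$ are used, and set
$$
e_k(c)=\min_{-M\le j<M}\big\{(g^{t_k+j})^2+cL^2\ell^2j^2\big\}.
$$

**Lemma 3.** Given $\eta>0$ and finitely many weights $c>0$, one can choose $\tau,\theta,M$ so that, for each of these weights and every instance satisfying Assumption 1,
$$
\frac1K\sum_{k=1}^Ke_k(c)\le\frac2\pi\cdot\frac{\sqrt c\,L\Delta}{K}+\eta. \tag{8}
$$
If $h=0$, the factor $2/\pi$ can be replaced by $1/A(c)$.

**Theorem 2.** For every $\eta>0$, a version of Algorithm 1 with parameters independent of $d$ satisfies, on all IID instances obeying Assumptions 1 and 2,
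$$
\frac1K\sum_{k=1}^K\mathbb E\,S(\mathbf x^k)\le
\frac{2L\Delta}{\pi K(1-\alpha\rho)^2}\min\big\{1,\ \sqrt\kappa\,(1+\kappa^{1/3})^{3/2}\big\}+\eta. \tag{9}
$$
If $h=0$, the silent version achieves $\frac{4L\Delta}{(4+\pi)K}+\eta$.

Theorem 1 concerns the best candidate, whereas Theorem 2 concerns the average over candidates. Their combination therefore describes both criteria.

**Corollary 1.** On every graph and for all $R$ and $K$,
$$
0.56\,\frac{\sqrt\kappa\,L\Delta}{K}\ \le\ \mathcal E(R,K)\ \le\ 1.37\,\frac{\sqrt\kappa\,L\Delta}{K}. \tag{10}
$$
Moreover:

1. The ratio $K\mathcal E/(\sqrt\kappa L\Delta)$ tends to $2/\pi$ as $\kappa\to0^+$ when $\rho=0$. For the class $h=0$, it has this same limit and tends to $4/(4+\pi)$ as $\kappa\to1$.
2. For one output and $q$ shared random bits, (10) holds with $K=2^q$.
3. If $0<\epsilon<0.56L\Delta/(K\sqrt n)$, the least number of rounds permitting error $\epsilon$ is exactly the radius of the graph.

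Theorem 2 is an information-theoretic statement: the batch size supplied by its proof is exponentially large. Thinned DEPOSITUM gives the order $L\Delta/K$ with polynomial resources and heterogeneous data.

To state this, let $0<\lambda<1$ and take from [1] the quantities
$$
\delta_1=\lambda(1-\lambda)\big[(1-\alpha\rho)^2-\lambda^{1/T_0}\big],\qquad
\delta_2=\lambda(1-\lambda)(1-\lambda^{1/T_0}).
$$
Define
$$
\Gamma=\frac{2T_0(11\delta_1+6T_0)}{\delta_1\delta_2-8T_0^2\alpha^2L^2}.
$$
The bound in [1, Theorem 1] is then
$$
\mathcal U(\alpha)=\frac{8\Delta}{\alpha(T+1)}+\frac{\sigma^2}{B}\left[\frac{142}{n(1-\gamma)(T+1)}+\frac{355(1-\gamma)}{2n}+\frac{\Gamma(1-\gamma)}{T+1}+8\Gamma(1-\gamma)^2\right].
$$
Call $\alpha$ *admissible* if $\alpha L\le(1-\gamma)/24$, $\alpha\rho\le1/48$, the denominator of $\Gamma$ is positive, and $\alpha^2L^2\Gamma\le1/2$. These are the conditions of [1], with $1/2$ replacing $3/4$ in the last one.

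**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $\alpha_0$ is admissible, and $K$ divides $T+1$. Use $\alpha=\min\{\alpha_0,K/(2L(T+1))\}$ both as the stepsize and in (3). Then thinned DEPOSITUM satisfies
$$
\frac1K\sum_{k=1}^K\mathbb E\,S(\mathbf x^k)\le2\,\mathcal U(\alpha_0)+\frac{32L\Delta}{K}. \tag{11}
$$

For fixed $\lambda$ and $T_0$, the choices $1-\gamma=(T+1)^{-1/2}$ and $\alpha_0=(1-\gamma)/(24L)$ are admissible for large $T$. They give $\mathcal U(\alpha_0)=\mathcal O(T^{-1/2})$ uniformly in $n$. The second term of (11) cannot be removed.

**Corollary 2.**

1. Fix $R$ and $K$. Along any sequence of bounded-degree graphs with $n\to\infty$, the worst-case error of the best candidate of any algorithm has lower limit at least $4L\Delta/((4+\pi)(K+1))$. This holds even if the clients are given $\bar g^0$.
2. Consider a deterministic exact-gradient method that builds $K$ candidates by a fixed finite sequence of gradient evaluations and continuous operations. On every graph and for any number of rounds, the worst-case error of its best candidate is at least $4L\Delta/((4+\pi)K)$.

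Part 1 includes expanders, whose spectral gap stays bounded away from zero. Hence no algorithm satisfies a last-iterate version of [1, Theorem 1]. Part 2 covers DEPOSITUM with any preset parameter schedule, followed by checkpointing or continuous averaging of iterates.

**Table I. Comparison of communication lower bounds.**

| Result | Algorithms | Data | Dimension | Distinguishes list sizes |
|---|---|---|---|---|
| Network terms in [4]–[6] | Linear-span or zero-respecting | Heterogeneous | Grows with $1/\epsilon$ | No |
| Theorem 1 | Arbitrary, with private randomness | IID | $1$ | Yes |

## V. Examples

**Effect of Graph Topology.** On a ring, $\kappa=(1-(2R+1)/n)_+$. A single output therefore has worst-case error at least $0.39L\Delta$ while $2R+1\le n/2$, however much data the clients hold. In contrast, $\log_2(L\Delta/\epsilon)+\mathcal O(1)$ shared bits give error $\epsilon$ with no communication at all. On any graph, if every ball of radius $R$ misses even one client, the worst-case error of a single output is at least $0.56L\Delta/\sqrt n$.

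**Effect of the Regularizer.** If $f$ and $h$ are convex and the data are IID, there is no error floor. The minimizer of $\phi+\frac\mu2\|\cdot-x_0\|^2$ is unique, each client can estimate it alone, and $\phi$ has a subgradient there with squared norm at most $2\mu\Delta$.

The minimax concave penalty (MCP), which is used in the experiments of [1], creates a floor even for scalar least squares.

**Proposition 2.** Let $\kappa>0$, $\mu=\sqrt\kappa L$, $\epsilon=\mu\Delta/242$ and $x_0=0$. Consider
$$
F(x,\xi)=\frac\mu2(x-\xi)^2,\qquad h(x)=\int_0^{|x|}(20\sqrt\epsilon-2\mu t)_+\,dt,
$$
so that $\rho=2\mu$. For every $(R,1)$-algorithm, there is a Gaussian IID instance satisfying Assumptions 1 and 2 with $\mathbb E\,S(\mathbf x)>\epsilon$.

This objective is coercive. Applying the proposition to one candidate of a list gives the lower bound $\sqrt\kappa L\Delta/(242K)$ for the averaged criterion.

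## VI. Conclusion

The unspecified index in the guarantee for DEPOSITUM acts as shared randomness, and it cannot be removed for free. For IID data, restricting the output to $K$ candidates gives minimax error $\Theta(\sqrt\kappa L\Delta/K)$ on every graph. For heterogeneous data, thinned DEPOSITUM has the optimal dependence on $K$ among guarantees whose round count is independent of the network size.

We have not determined the smallest sample size that attains (9), or the exact constant for intermediate $\kappa$. The best-candidate lower bound also uses an unbounded domain. Whether it holds on bounded domains for $K\ge2$ remains open.

## References

[1] Y. Zhou, X. Shi, X. Li, J. Zhong, G. Wen, and J. Cao, "Decentralized nonconvex composite federated learning with gradient tracking and momentum," arXiv:2504.12742.

[2] T. Xiao, X. Chen, K. Balasubramanian, and S. Ghadimi, "A one-sample decentralized proximal algorithm for non-convex stochastic composite optimization," *UAI*, 2023.

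[3] K. Huang, S. Pu, and A. Nedić, "Distributed normal map-based stochastic proximal gradient methods over networks," arXiv:2412.13054.

[4] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[5] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[6] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," *NeurIPS*, 2022.

[7] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[8] M. Herlihy and N. Shavit, "The topological structure of asynchronous computability," *J. ACM*, 1999.

[9] H. Attiya and N. Schiller, "Asynchronous fully-decentralized SGD in the cluster-based model," *CIAC*, 2023.

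[10] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir, "Reproducibility in optimization: Theoretical framework and limits," *NeurIPS*, 2022.

[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," *STOC*, 2022.

[12] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," *NeurIPS*, 2023.

[13] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," *FOCS*, 2023.

[14] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

[15] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," *ALT*, 2023.

# Supplementary Material

## Appendix A. Technical Preliminaries

We use two standard facts for $\alpha\rho<1$. The map $\operatorname{prox}_{\alpha h}$ is $(1-\alpha\rho)^{-1}$-Lipschitz, and
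$$
G^\alpha(x)-\nabla f(x)\in\partial h\big(x-\alpha G^\alpha(x)\big). \tag{A.1}
$$

**Lemma 4.** Let $0<\tau\le\alpha$. Then
$$
(1-\alpha\rho)\|G^\alpha(x)\|\le\|G^\tau(x)\|. \tag{A.2}
$$
For $x\in\operatorname{dom}h$ and $s\in[0,1]$,
$$
\phi\big(x-s\tau G^\tau(x)\big)\le\phi(x)-\big(1-\tau(L+\rho)\big)s\tau\|G^\tau(x)\|^2. \tag{A.3}
$$

*Proof.* Write $p=G^\tau(x)$ and $q=G^\alpha(x)$. By (A.1) and monotonicity of $\partial h+\rho I$,
$$
\big\langle(1-\tau\rho)p-(1-\alpha\rho)q,\ \alpha q-\tau p\big\rangle\ge0.
$$
The coefficient of $\langle p,q\rangle$ is positive, so Cauchy–Schwarz gives
$$
\big[(1-\tau\rho)\|p\|-(1-\alpha\rho)\|q\|\big]\big[\alpha\|q\|-\tau\|p\|\big]\ge0.
$$
If (A.2) failed, the first factor would be negative and the second positive.

For (A.3), weak convexity along the segment, followed by (A.1), gives
$$
\begin{aligned}
h(x-s\tau p)-h(x)&\le s\big[h(x-\tau p)-h(x)\big]+\tfrac\rho2s\tau^2\|p\|^2\\
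&\le-s\tau\langle p-\nabla f(x),p\rangle+\rho s\tau^2\|p\|^2.
\end{aligned}
$$
Add $f(x-s\tau p)-f(x)\le-s\tau\langle\nabla f(x),p\rangle+\frac L2s\tau^2\|p\|^2$. ∎

For $e,c>0$, define an even function $b_{e,c}$ as follows. It equals $\sqrt{e-cL^2x^2}$ on $[0,x_*]$, where $x_*$ is the point at which this curve has slope $-L$. It then follows the tangent line until it reaches zero, and vanishes afterward.

**Lemma 5.** The function $b=b_{e,c}$ is $L$-Lipschitz and nonincreasing on $[0,\infty)$. It satisfies
$$
b(x)^2+cL^2x^2\ge e,\qquad \int_{\mathbb R}b=\frac{eA(c)}{\sqrt c\,L}. \tag{A.4}
$$

*Proof.* The first assertions follow from the construction. The inequality holds because a tangent lies above the concave ellipse.

Divide heights by $\sqrt e$ and widths by $\sqrt{e/c}/L$. The ellipse becomes the unit circle, and the tangency points make the angle $\vartheta=\arctan(1/\sqrt c)$ with the vertical axis. The region under the graph consists of a sector of area $\vartheta$ and two right triangles with legs $1$ and $\cot\vartheta=\sqrt c$. Its area is $A(c)$. Undoing the scaling proves (A.4). ∎

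## Appendix B. Proof of Lemma 1

Let $\omega_v$ collect the samples and seed of client $v$. First suppose that the outputs are square integrable.

Take the orthogonal Hoeffding decomposition $x_i=\sum_Ux_{i,U}$ with respect to the independent variables $\omega_1,\dots,\omega_n$. The component $x_{i,U}$ vanishes unless $U\subseteq\mathcal N_R(i)$.

If $U$ contains a client $v$, this inclusion forces $i\in\mathcal N_R(v)$. Hence at most $(1-\kappa)n$ of the components $x_{i,U}$ are nonzero, and
$$
\mathbb E\Big(\frac1n\sum_ix_{i,U}\Big)^2\le\frac{1-\kappa}{n}\sum_i\mathbb E\,x_{i,U}^2.
$$
Summing over nonempty $U$ yields
$$
\mathbb E(\bar x-m)^2\le\frac{1-\kappa}{n}\sum_i\operatorname{Var}(x_i)\le\frac{1-\kappa}{n}\sum_i\mathbb E(x_i-m)^2.
$$
The identity $\sum_i(x_i-\bar x)^2=\sum_i(x_i-m)^2-n(\bar x-m)^2$ now gives (5).

For general outputs, clip each $x_i$ to $[-J,J]$. Clipping does not increase
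$$
\sum_i(x_i-\bar x)^2=\frac1{2n}\sum_{i,j}(x_i-x_j)^2.
$$
By the case already proved, the clipped outputs have variances bounded uniformly in $J$. Fatou's lemma gives $\mathbb E(x_i-x_i')^2<\infty$ for an independent copy $x_i'$. Conditioning on $x_i'$ shows that $x_i$ is square integrable. ∎

## Appendix C. Proof of Lemma 2

Let $e=\sqrt cL\Delta/(A(c)K)>\epsilon$ and $b=b_{e,c}$, so that $K\int b=\Delta$. Write $\operatorname{dist}$ for distance on $\mathbb R/P\mathbb Z$, and define
$$
\psi_\xi(x)=\max_{1\le k\le K}b\big(\operatorname{dist}(x,\xi_k)\big),\qquad
\bar\psi_\xi=\frac1P\int_0^P\psi_\xi\le\frac\Delta P,
$$
$$
F(x,\xi)=\int_0^x\big(\bar\psi_\xi-\psi_\xi(t)\big)\,dt.
$$

The function $\psi_\xi(x)$ is $L$-Lipschitz in $x$, and also in $\xi$ for the maximum metric. The function $F(\cdot,\xi)$ is $P$-periodic and is at least $-\int_0^P\psi_\xi\ge-\Delta$ on $[0,P]$. This proves property 1.

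For $\xi,\xi'\in Q_u$, both $\psi$ and $\bar\psi$ change by at most $2L\zeta$. Property 2 follows if $4L\zeta\le\sigma$.

Put $\eta=L\zeta+\Delta/P$. For $\xi\in Q_u$ and every $k$,
$$
-F'(x,\xi)\ge b(x-u_k)-\eta. \tag{C.1}
$$
This inequality passes to mixtures. By (A.4) and the triangle inequality in $\mathbb R^2$,
$$
\sqrt{f'(x)^2+cL^2(x-u_k)^2}\ge\sqrt e-\eta.
$$
Choose $P$ large and $\zeta<P/2$ small enough that $\sqrt e-\eta>\sqrt\epsilon$. ∎

## Appendix D. Proofs of Theorem 1 and Proposition 1

**Lemma 6.** Let $d=1$ and $\kappa>0$. Suppose that the joint law $\mathbb P_u$ of all samples and seeds is continuous in total variation, with $u$ in a metric space. For any candidate $\mathbf x$, the set
$$
\mathcal C=\Big\{u:\ \frac{L^2}{n}\sum_i\mathbb E_u(x_i-\bar x)^2\le\epsilon\Big\}
$$
is closed, and $m(u)=\mathbb E_u\bar x$ is continuous on $\mathcal C$.

*Proof.* The expectation of a nonnegative variable is the supremum of the expectations of its bounded truncations. It is therefore lower semicontinuous in $u$, so $\mathcal C$ is closed.

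On $\mathcal C$, Lemma 1 gives $\operatorname{Var}_u(\bar x)\le V:=\epsilon/(\kappa L^2)$. For $u,u'\in\mathcal C$, put $D=m(u')-m(u)$ and $q=\int|d\mathbb P_{u'}-d\mathbb P_u|$. By Cauchy–Schwarz,
$$
D^2=\Big(\int(\bar x-m(u))\,d(\mathbb P_{u'}-\mathbb P_u)\Big)^2\le q\,(2V+D^2).
$$
Thus $D^2\le4qV$ whenever $q\le1/2$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $c=\kappa$. Let $x_0=0$, and give every client the uniform distribution on $Q_u$. Properties 1 and 2 imply Assumptions 1 and 2. Since $N$ is finite, the joint law of the samples and seeds is continuous in total variation as a function of $u\in\mathbb T^K$.

Let $\mathcal C_k$ and $m_k$ be given by Lemma 6 for candidate $k$. By the Tietze extension theorem, $m_k$ extends to a continuous function $\mathbb T^K\to\mathbb R$. If $\mathcal C_k$ is empty, take $m_k=0$. The map
$$
u\longmapsto\big(m_1(u\bmod P),\dots,m_K(u\bmod P)\big)
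$$
is continuous and bounded on $\mathbb R^K$, so it sends a sufficiently large cube into itself. By Brouwer's theorem it has a fixed point $u^*$.

Consider the instance indexed by $u^*$, and fix $k$. If $u^*\bmod P\notin\mathcal C_k$, the expected consensus term alone exceeds $\epsilon$. Otherwise $\mathbb E\bar x^k=u_k^*$. Since $G^\alpha=f'$ when $h=0$, (5) and (6) give
$$
\mathbb E\,S(\mathbf x^k)\ge\frac1n\sum_i\mathbb E\big[f'(x_i^k)^2+\kappa L^2(x_i^k-u_k^*)^2\big]>\epsilon.\qquad∎
$$

*Proof of Proposition 1.*

1. In Appendix C, define $e$ with $K+1$ in place of $K$, and add the fixed location $\xi_0=0$ to the maximum. Set
$$
F'(x,\xi)=\chi\Big[\bar\psi_\xi\big(1-\cos\tfrac{2\pi x}{P}\big)-\psi_\xi(x)\Big],\qquad
\chi=\frac{L}{L+2\pi\Delta/P^2}.
$$
The proof of Lemma 2 applies with $6L\zeta\le\sigma$ and $\eta=L\zeta+2\Delta/P+(1-\chi)\sqrt e$. Now $F'(0,\xi)=-\chi\sqrt e$ for every $\xi$. Thus $\bar g^0$ is a known constant, and the proof of Theorem 1 is unchanged.

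2. Use the proof of Theorem 1 with one sample $\xi_i$ per client, and declare $f_i=F(\cdot,\xi_i)$. Inequality (6) applies to $f=\frac1n\sum_if_i$. Hence the averaged error exceeds $\epsilon$ in expectation over the samples, and therefore for some realization of them. The heterogeneity is at most the parameter $\sigma$ of Lemma 2, which can be chosen arbitrarily small.

3. Replace $F$ by $F-\beta x$. The objective increases by $2\beta(-x)_+$, so the gap at $0$ is still at most $\Delta$. Every subgradient of $h$ is at most $\beta$. Hence (A.1) and (C.1) give $-G^\alpha(x)\ge b(x-u_k)-\eta$, and (6) holds with $G^\alpha$ in place of $f'$. ∎

## Appendix E. Proof of Lemma 3

For each weight, put $\bar e=2\sqrt cL\Delta$. Fix $r$ such that all the functions $b_{\bar e,c}$ are supported in $(-r,r)$. Let $\tau,\theta\to0$ with $M=r/\ell$ an integer. All $o(1)$ terms below are uniform over instances.

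Since $g\min\{g,\theta\}\ge\theta(g-\theta)$, inequality (A.3) gives
$$
\phi(z^t)-\phi(z^{t+1})\ge\big(1-\tau(L+\rho)\big)\ell(g^t-\theta).
$$
Write $D_k=\ell\sum_{j=-M}^{M-1}g^{t_k+j}$. Telescoping yields
$$
\sum_{k=1}^KD_k\le\frac{\Delta}{1-\tau(L+\rho)}+2Kr\theta=\Delta+o(1). \tag{E.1}
$$

Let $e=\min\{e_k(c),\bar e\}$. By the definition of $e_k(c)$,
$$
g^{t_k+j}\ge\sqrt{(e-cL^2\ell^2j^2)_+}.
$$
For a nonnegative even function $w$ that is nonincreasing on $[0,\infty)$, we have $\ell\sum_{j\in\mathbb Z}w(j\ell)\ge\int w-\ell w(0)$. Applying this to the half-ellipse gives
$$
D_k\ge\frac{\pi e}{2\sqrt c\,L}-o(1). \tag{E.2}
$$
If $e=\bar e$, then $D_k\ge\pi\Delta-o(1)$, contradicting (E.1). Thus $e=e_k(c)<\bar e$. Summing (E.2) over $k$ proves (8).

If $h=0$, then also $|g^{t+1}-g^t|\le L\ell$. Starting at the last grid point before each tangency point, this implies
$$
g^{t_k+j}\ge b_{e,c}(j\ell)-L\ell.
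$$
By (A.4), inequality (E.2) then holds with $A(c)$ in place of $\pi/2$. ∎

## Appendix F. Proof of Theorem 2

Fix $\tau,\theta,M$ by Lemma 3 for the weights in use, and let
$$
Z_i=\max_{0\le t<2KM}\big(\|z_i^t-z^t\|+|g_i^t-g^t|\big).
$$
Clipping is nonexpansive, so one update is Lipschitz in the current point and the gradient error. Each gradient error has second moment at most $\sigma^2/B$. Induction over $t$ gives $\mathbb EZ_i^2\le C/B$, where $C$ depends only on $L,\rho,\sigma,\tau,K,M$. In this proof, $o(1)$ refers to $B\to\infty$ and is uniform over instances.

Fix $k$. For a client that uses its own list, let $j_i$ be its selected offset and put
$$
w_i=(g^{t_k+j_i})^2+c_iL^2\ell^2j_i^2.
$$
The triangle inequality gives $\sqrt{w_i}\le\sqrt{e_k(c_i)}+2Z_i$. Since $e_k(c_i)$ is uniformly bounded, $\mathbb Ew_i\le e_k(c_i)+o(1)$.

For clients that adopt the list of $v$, put $j_i=j_v$. Let $\tilde x_i=z^{t_k+j_i}$. The function $\sqrt S$ is Lipschitz, with a constant depending only on $\alpha,L,\rho$. Therefore
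$$
\sqrt{\mathbb E\,S(\mathbf x^k)}\le\sqrt{\mathbb E\,S(\tilde{\mathbf x})}+o(1).
$$

To bound $S(\tilde{\mathbf x})$, we use (A.2), the speed limit $\|\tilde x_i-z^{t_k}\|\le\ell|j_i|$, and the fact that the mean minimizes the sum of squared distances.

In the silent version, measuring distances from $z^{t_k}$ gives
$$
(1-\alpha\rho)^2S(\tilde{\mathbf x})\le\frac1n\sum_iw_i.
$$
Lemma 3 with $c=1$ proves the first branch of (9). It also proves the assertion for $h=0$, where $G^\alpha=G^\tau$ and the factor $(1-\alpha\rho)^2$ is not needed.

In the broadcast version with $\kappa>0$, measure distances from $\tilde x_v$ and write $p=\kappa^{1/3}$. Only the $\kappa n$ clients outside $\mathcal N_R(v)$ contribute. For each of them,
$$
\|\tilde x_i-\tilde x_v\|^2\le(1+p)\ell^2j_v^2+(1+p^{-1})\ell^2j_i^2.
$$
The weights (4) therefore give
$$
(1-\alpha\rho)^2S(\tilde{\mathbf x})\le w_v+\frac1n\sum_{i\notin\mathcal N_R(v)}w_i.
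$$
Take expectations, average over $k$, and apply Lemma 3. The second branch of (9) follows from
$$
\sqrt{\kappa(1+p)}+\kappa\sqrt{1+p^{-1}}=\sqrt\kappa\,(1+p)^{3/2}.
$$
If $\kappa=0$, only $w_v$ remains, and its bound tends to zero with $c_v$. ∎

## Appendix G. Proof of Theorem 3

Decreasing $\alpha$ does not decrease $\delta_1$ and does not increase $\Gamma$. Hence $\alpha$ is admissible, and
$$
\mathcal U(\alpha)\le\mathcal U(\alpha_0)+16L\Delta/K.
$$

For the DEPOSITUM iterates, define
$$
s_t=\mathbb E\,S(\mathbf x^t),\qquad q_t=\frac1n\sum_i\mathbb E\|G^\alpha(x_i^t,y_i^t)\|^2.
$$
The proof of [1, Theorem 1] establishes the following inequality before discarding its $q_t$ term:
$$
\frac1{T+1}\sum_{t=0}^T\Big[s_t+\big(\tfrac34-\alpha^2L^2\Gamma\big)q_t\Big]\le\mathcal U(\alpha). \tag{G.1}
$$
By admissibility, the coefficient of $q_t$ is at least $1/4$.

Let $I$ be a block, with length $H=(T+1)/K$ and first index $t_0$. Mixing preserves averages, so $\mathbb E\|\bar x^{t+1}-\bar x^t\|^2\le\alpha^2q_t$. Consequently,
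$$
\mathbb E\|\bar x^t-\bar x^{t_0}\|^2\le\alpha^2H\sum_{t'\in I}q_{t'}\qquad\text{for }t\in I.
$$

Let $\hat{\mathbf x}$ be the candidate kept from this block. Bound its consensus error by measuring distances from $\bar x^{t_0}$, and use
$$
\|x_i^t-\bar x^{t_0}\|^2\le2\|x_i^t-\bar x^t\|^2+2\|\bar x^t-\bar x^{t_0}\|^2.
$$
Each client's chosen time is uniform on $I$ and independent of the run. Since $\alpha LH\le1/2$,
$$
\mathbb E\,S(\hat{\mathbf x})\le\frac2H\sum_{t\in I}\big(s_t+\alpha^2L^2H^2q_t\big)\le\frac2H\sum_{t\in I}\big(s_t+\tfrac14q_t\big).
$$
Averaging over the blocks and applying (G.1) proves (11). ∎

## Appendix H. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound in (10) follows from Theorem 1 and $1/A(\kappa)\ge4/(4+\pi)>0.56$.

For $p=\kappa^{1/3}>0$, we have $\min\{p^{-1},1+p\}\le(1+\sqrt5)/2$. The upper bound then follows from Theorem 2, because
$$
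\frac2\pi\Big(\frac{1+\sqrt5}{2}\Big)^{3/2}\Big(\frac{48}{47}\Big)^2<1.37.
$$
When $\kappa=0$, Theorem 2 gives $\mathcal E=0$.

Part 1 follows by taking limits in Theorems 1 and 2.

For part 2, running a protocol in parallel for all $2^q$ shared strings produces a list of size $2^q$, to which Theorem 1 applies. Conversely, shared bits can select a uniform entry of the list in Theorem 2.

For part 3, $\kappa\ge1/n$ when $R$ is below the radius, and $\kappa=0$ at the radius. ∎

*Proof of Corollary 2.* If the maximum degree is $D$, then $\kappa\ge1-(D+1)^R/n\to1$. Part 1 follows from Proposition 1.

For part 2, apply Lemma 2 with $c=1$ and set $f_i=F(\cdot,u\bmod P)$. The map $u\mapsto(\bar x^1,\dots,\bar x^K)$ is continuous and periodic, so Brouwer's theorem gives a fixed point $u^*$. At that point, (6) gives
$$
S(\mathbf x^k)=\frac1n\sum_i\big[f'(x_i^k)^2+L^2(x_i^k-u_k^*)^2\big]>\epsilon
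$$
for every $k$. This holds for any $\epsilon<L\Delta/(A(1)K)$. ∎

## Appendix I. Proof of Proposition 2

Put $r=\sqrt\epsilon/\mu$. For $u\in[0,22]$, let $\xi$ be Gaussian with mean $ur$ and variance $\sigma^2/\mu^2$. The gradient variance is $\sigma^2$, and the initial gap is at most $\frac\mu2(22r)^2=\Delta$. Moreover,
$$
\partial\phi(yr)=\sqrt\epsilon\,(\omega(y)-u),\qquad
\omega(y)=\begin{cases}\operatorname{sign}(y)\big(10+\big||y|-10\big|\big),&y\ne0,\\ [-20,20],&y=0.\end{cases}
$$

Suppose that $\mathbb E_uS(\mathbf x)\le\epsilon$ for every $u$. By Lemma 6, $m(u)=\mathbb E_u\bar x/r$ is continuous. By Lemma 1, for each $u$ there is a point $x$ with
$$
G^\alpha(x)^2+\mu^2\big(x-rm(u)\big)^2\le\epsilon.
$$
By (A.1), the point $yr=x-\alpha G^\alpha(x)$ satisfies $(1-\alpha\mu)G^\alpha(x)\in\partial\phi(yr)$. Since $\alpha\mu\le1$,
$$
|y-m(u)|\le2,\qquad\operatorname{dist}(u,\omega(y))\le1. \tag{I.1}
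$$

At $u=0$, (I.1) forces $y=0$, so $m(0)\le2$. At $u=22$, it forces $y\ge21$, so $m(22)\ge19$. By continuity, there are $u_1<u_2$ with $m(u_1)=3$ and $m(u_2)=10$.

At $u_1$, we have $y\in[1,5]$ and $\omega(y)\ge15$, so $u_1\ge14$. At $u_2$, we have $y\in[8,12]$ and $\omega(y)\le12$, so $u_2\le13$. This contradicts $u_1<u_2$. ∎
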